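# Nearly Optimal Policy Gradient Methods for Distortion Risk Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many episodes are needed to find an $\epsilon$-stationary point of a distortion risk measure (DRM) of the cumulative reward in an episodic Markov decision process. We give on-policy and off-policy algorithms that use $O(\epsilon^{-3})$ episodes, improving on the earlier bounds $O(\epsilon^{-6})$ and $O(\epsilon^{-3.5})$. The distortion function may have unbounded derivatives: for an endpoint singularity of order $s^\beta$ with $\beta\le 1/2$, the bound is $O(\epsilon^{-1-1/\beta})$. We prove that this rate is optimal up to logarithmic factors among all algorithms whose output is not worse than the initial policy by a fixed constant. The lower bound holds for a known policy class and fully observed episodes, and it covers the risk-neutral objective.

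## 1 Introduction

The usual objective in reinforcement learning (RL) is the expected cumulative reward. This objective can hide rare but important outcomes, which motivates replacing it by a risk measure.

A distortion risk measure (DRM) reweights the tail probabilities of the cumulative reward through a function $g$. Vijayan and Prashanth [1] derived a policy gradient theorem for this objective in an episodic Markov decision process (MDP). When $g'$ and $g''$ are bounded, their main theorem gives $\mathbb E\|\nabla\rho_g(\theta_R)\|^2=O(1/\sqrt N)$ after $N$ iterations of $\sqrt N$ episodes each. Reaching gradient norm $\epsilon$ thus takes $O(\epsilon^{-6})$ episodes. Throughout this paper, $\epsilon$ refers to the gradient norm and not to its square.

We determine the best possible exponent, for a larger class of distortion functions. Our algorithms track the distribution of the cumulative reward and its gradient recursively. The estimates of a tail probability have variance proportional to that probability, and a projection step turns this property into a gradient error bound even when $g'$ is unbounded. The resulting complexity is $O(\epsilon^{-3})$ if $g$ is no more singular than $\sqrt s$, and $O(\epsilon^{-1-1/\beta})$ for a singularity $s^\beta$ with $\beta<1/2$. We then construct MDPs on which these rates can be improved by at most logarithmic factors.

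*Related work.* A zeroth-order method for smooth risk measures is analyzed in [2]. Pachal, Maniyar and Prashanth [3] give a cubic-regularized Newton method that uses $O(\epsilon^{-3.5})$ episodes, which is the best earlier bound for this problem that we know of. Lepel and Barakat [4] analyze a policy gradient method for cumulative prospect theory. DRMs are studied in simulation optimization in [5, 6]. For the risk-neutral objective, variance reduction gives $O(\epsilon^{-3})$ episodes [7, 8, 9], and $\tilde O(\epsilon^{-3})$ is known for smooth functions of the occupancy measure [10, 11].

The rate $\epsilon^{-3}$ is often conjectured to be optimal in RL because of the stochastic oracle bound in [12]. Paczolay et al. [9] prove such a bound in a black-box model that hides states and actions and lets rewards depend on the parameter. They note that it does not apply directly to MDP interaction. Cesani et al. [13] prove an $\Omega(\epsilon^{-2})$ bound with MDP interaction, for global optimality under gradient domination.

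Our results relate to these works as follows.

(i) Under assumptions weaker than those used in [1], we reduce the number of episodes from $O(\epsilon^{-6})$ to $O(\epsilon^{-3})$, and the number of iterations from $O(\epsilon^{-4})$ to $O(\epsilon^{-2})$. This holds both on-policy and off-policy.

(ii) We improve on the rate of [3] without its bound on $g'''$ or its Lipschitz condition on policy Hessians. Unlike [3], we do not claim second-order stationarity.

(iii) The finite-sample bounds in [1, 3, 4] require a bounded $g'$. Ours also cover the Wang transform [20], the proportional hazard transform and the Tversky–Kahneman weights [21].

(iv) To our knowledge, our lower bound is the first of order $\tilde\Omega(\epsilon^{-3})$ for finding stationary policies through MDP interaction, even in the risk-neutral case. It requires that the output is not much worse than the initial policy. Our algorithms meet this requirement. We do not prove the lower bound without it.

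(v) Several ingredients are borrowed. Recursive estimation with normalized steps comes from [14, 15], tracking an inner function together with its Jacobian from [16], and controlling importance weights by short steps from [10, 11]. The lower bound draws on the chain constructions of [12, 17], the LeadingOnes function (see [18]), and the square-root scaling in Bourgain's embedding of trees [19]. The new parts are the treatment of singular distortions and the realization of a hard chain by a known policy class with bounded scores.

Section 2 states the problem, Section 3 gives the algorithms, and Section 4 states the main results. Sections 5 and 6 prove the upper and lower bounds, and Section 7 concludes.

## 2 Problem formulation

### 2.1 Distortion risk measure (DRM)

A distortion function is a non-decreasing map $g:[0,1]\to[0,1]$ with $g(0)=0$ and $g(1)=1$. For a random variable $X$ with $|X|\le M_r$, the DRM is
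$$\rho_g(X)=-M_r+\int_{-M_r}^{M_r}g(\mathbb P(X>x))\,dx .$$

**(A1)** The function $g$ is twice differentiable on $(0,1)$. There are $\beta\in(0,1/2]$ and $M_g>0$ such that, for all $s\in(0,1)$,
$$|g'(s)|\le M_g\,(s(1-s))^{\beta-1},\qquad |g''(s)|\le M_g\,(s(1-s))^{\beta-2}.$$

**Table 1.** Distortion functions satisfying (A1). Here $\mathcal N$ is the standard normal distribution function.

| Distortion | $g(s)$ | $\beta$ |
|---|---|---|
| Those allowed in [1], including the identity | $g',g''$ bounded | $1/2$ |
| Wang transform | $\mathcal N(\mathcal N^{-1}(s)+\lambda)$ | $1/2$ |
| Tversky–Kahneman, $\frac12\le\lambda\le1$ | $s^\lambda/(s^\lambda+(1-s)^\lambda)^{1/\lambda}$ | $1/2$ |
| Proportional hazard, $0<\lambda\le1$ | $s^\lambda$ | $\min\{\lambda,1/2\}$ |

For the Wang transform, put $x=\mathcal N^{-1}(s)$. Then $g'=e^{-\lambda x-\lambda^2/2}$, $g''=-\lambda g'/\mathcal N'(x)$ and $s(1-s)\le e^{-x^2/2}$, which gives (A1). The last two examples are smooth functions of $(s^\lambda,(1-s)^\lambda)$, so the chain rule applies. Distortions with an interior kink, such as that of conditional value-at-risk, are not covered.

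### 2.2 DRM-sensitive MDP

The MDP has finite state and action spaces, a reward function $r(s,a,s')$ and unknown transition probabilities. An episode $\omega$ runs from a fixed state $S_0$ until it reaches a terminal state at time $T$. Its cumulative reward is $R(\omega)=\sum_{t<T}\gamma^t r(S_t,A_t,S_{t+1})$, and $|R|\le M_r$. We write $\mathbb P_\theta$ for the law of an episode under the policy $\pi_\theta$, where $\theta\in\mathbb R^d$.

**(A2)** There is $M_e$ such that $T\le M_e$ almost surely under every $\pi_\theta$.

**(A3)** For all $\theta,s,a$, we have $\pi_\theta(a|s)>0$, $\|\nabla\log\pi_\theta(a|s)\|\le M_d$ and $\|\nabla^2\log\pi_\theta(a|s)\|\le M_h$.

Norms are Euclidean for vectors and operator norms for matrices. Both assumptions are used in [1]. There, (A2) is inferred from properness of the policies. Properness does not imply an almost sure bound, so we list (A2) as an assumption.

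The objective $\rho_g(\theta)$ is the DRM of $R$ under $\mathbb P_\theta$, and we seek to maximize it. We use the constants
$$\kappa=(M_e^2M_d^2+M_eM_h)^{1/2},\qquad \Gamma=\kappa M_rM_g .$$

## 3 DRM policy gradient algorithms

The lemmas in this section are proved in Section 5.

### 3.1 DRM policy gradient

Since $g'$ may be singular at both endpoints, we work with both tails. Let $E_+(x)=\{R>x\}$ and $E_-(x)=\{R\le x\}$, and define
$$u_\pm(\theta,x)=\mathbb P_\theta(E_\pm(x)),\qquad Z_\pm(\theta,x)=\big(u_\pm(\theta,x),\ \kappa^{-1}\nabla u_\pm(\theta,x)\big)\in\mathbb R^{1+d}.$$
For $s\in(0,1)$, put
$$h_+(s)=(1-s)^2(1+2s)\,g'(s),\qquad h_-(s)=(1-s)^2(1+2s)\,g'(1-s),$$
and set $h_\pm(0)=h_\pm(1)=0$.

For $(u,v)\in\mathbb R\times\mathbb R^d$, let $\bar u$ be the point of $[0,1]$ nearest to $u$. Let $\Pi_{\bar u}$ be the projection onto the ball of radius $\bar u$ centered at the origin, and define
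$$\Phi_\pm(u,v)=h_\pm(\bar u)\,\Pi_{\bar u}(v).$$

The first lemma extends the policy gradient theorem and the smoothness bound of [1] to (A1).

**Lemma 1.** *Assume (A1)–(A3). Then $\|\nabla^2\rho_g(\theta)\|\le12\kappa\Gamma$ and*
$$\nabla\rho_g(\theta)=\kappa\int_{-M_r}^{M_r}\big[\Phi_+(Z_+(\theta,x))-\Phi_-(Z_-(\theta,x))\big]\,dx. \tag{1}$$

The projection has no effect in (1). Its purpose is to stabilize the formula when $Z_\pm$ is replaced by an estimate.

**Lemma 2.** *Assume (A1). Let $Z=(u,v)$ with $0<u\le1$ and $\|v\|\le u$. For every $\hat Z\in\mathbb R^{1+d}$,*
$$\|\Phi_\pm(\hat Z)-\Phi_\pm(Z)\|\le48M_g\left(\frac{\|\hat Z-Z\|^2}{u}\right)^{\beta}.$$

### 3.2 DRM optimization

For an episode $\omega$ generated by a policy $\mu$, define the importance ratio and the score by
$$\psi^\theta_\mu=\prod_{t<T}\frac{\pi_\theta(A_t|S_t)}{\mu(A_t|S_t)},\qquad \nabla l^\theta=\sum_{t<T}\nabla\log\pi_\theta(A_t|S_t).$$
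If $\mu$ gives every action positive probability, then
$$Y^\mu_\pm(\theta,x;\omega)=\mathbb 1\{\omega\in E_\pm(x)\}\,\psi^\theta_\mu\,\big(1,\ \kappa^{-1}\nabla l^\theta\big)$$
is an unbiased estimate of $Z_\pm(\theta,x)$.

#### 3.2.1 On-policy DRM optimization

The algorithm runs $J$ epochs of $q$ iterations, with a batch size $m$ that is a multiple of $q$. At iteration $k$ it draws fresh, independent episodes from $\mu=\pi_{\theta_k}$. If $q$ divides $k$, it draws $m$ episodes and sets
$$\hat Z_{\pm,k}(x)=\frac1m\sum_{i=1}^mY^\mu_\pm(\theta_k,x;\omega_i). \tag{2}$$
Otherwise it draws $m/q$ episodes and sets
$$\hat Z_{\pm,k}(x)=\hat Z_{\pm,k-1}(x)+\frac qm\sum_{i=1}^{m/q}\big[Y^\mu_\pm(\theta_k,x;\omega_i)-Y^\mu_\pm(\theta_{k-1},x;\omega_i)\big]. \tag{3}$$
The gradient estimate is
$$\widehat\nabla_k=\kappa\int_{-M_r}^{M_r}\big[\Phi_+(\hat Z_{+,k}(x))-\Phi_-(\hat Z_{-,k}(x))\big]\,dx. \tag{4}$$
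The integrand is constant between consecutive order statistics of the cumulative rewards seen in the current epoch. Hence (4) is a sum of at most $2m$ terms.

> **Algorithm 1 (DRM-OnP-VR)**
>
> **Input:** $\theta_0$, $J$, $q$, $m$. Set $N=Jq$ and $\alpha=1/(\kappa q)$.
>
> **For** $k=0,\dots,N-1$: compute $\widehat\nabla_k$ from (2)–(4) and set $\theta_{k+1}=\theta_k+\alpha\widehat\nabla_k/\|\widehat\nabla_k\|$, with $0/0=0$.
>
> **Output:** $\theta_R$, where the index $R$ is uniform on $I=\{k<N:\|\widehat\nabla_k\|\le\frac2N\sum_{i<N}\|\widehat\nabla_i\|\}$.

#### 3.2.2 Off-policy DRM optimization

The algorithm DRM-OffP-VR is Algorithm 1 with $\mu$ equal to a fixed behavior policy $b$ at every iteration. As in [1], we use a bound on the importance ratio.

**(A4)** We have $b(a|s)>0$ for all $s,a$, and $\psi^\theta_b\le M_s$ almost surely for all $\theta$.

In the on-policy case, (A4) is not needed and we set $M_s=1$. With this convention, one error bound covers both algorithms.

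**Lemma 3.** *Assume (A1)–(A3), and also (A4) in the off-policy case. For every $k$,*
$$\big(\mathbb E\|\widehat\nabla_k-\nabla\rho_g(\theta_k)\|^2\big)^{1/2}\le2112\,\Gamma\,(M_s/m)^\beta .$$

## 4 Main results

**Definition 1.** The output $\theta_R$ of an algorithm is an *$\epsilon$-stationary point* if $\mathbb E\|\nabla\rho_g(\theta_R)\|^2\le\epsilon^2$. It is an *$(\epsilon,\delta)$-solution* if, in addition, $\mathbb E\rho_g(\theta_R)\ge\rho_g(\theta_0)-\delta$.

The first condition is the criterion of [1], with $\epsilon^2$ in place of $\epsilon$. It is also met by a global minimizer of the DRM. The second condition limits how much value an algorithm may give up to reach stationarity. Taking $\delta=\infty$ removes it.

**Theorem 1 (DRM-OnP-VR and DRM-OffP-VR).** *Assume (A1)–(A3), and also (A4) in the off-policy case. Let $\Delta\ge\sup_\theta\rho_g(\theta)-\rho_g(\theta_0)$ be positive, for instance $\Delta=2M_r$. Put $\zeta=2112\,\Gamma(M_s/m)^\beta+6\Gamma/q$. Each algorithm uses at most $2Jm$ episodes and satisfies*
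$$\big(\mathbb E\|\nabla\rho_g(\theta_R)\|^2\big)^{1/2}\le\frac{2\kappa\Delta}{J}+4\zeta,\qquad \mathbb E\rho_g(\theta_R)\ge\rho_g(\theta_0)-\frac{J\zeta}{\kappa}.$$

**Corollary 1.** *Under the conditions of Theorem 1, fix $\delta\in(0,\infty]$ and set*
$$J=\Big\lceil\frac{4\kappa\Delta}{\epsilon}\Big\rceil,\quad \zeta_0=\min\Big\{\frac\epsilon8,\frac{\kappa\delta}{J}\Big\},\quad q=\Big\lceil\frac{12\Gamma}{\zeta_0}\Big\rceil,\quad m=q\Big\lceil\frac{M_s}{q}\Big(\frac{4224\,\Gamma}{\zeta_0}\Big)^{1/\beta}\Big\rceil.$$
*Then the output is an $(\epsilon,\delta)$-solution. As $\epsilon\to0$, the algorithm uses $O(\epsilon^{-2})$ iterations and $O(M_s\,\epsilon^{-1-1/\beta})$ episodes. In particular, it uses $O(M_s\,\epsilon^{-3})$ episodes when $\beta=1/2$.*

The constants do not involve $d$ or the numbers of states and actions.

For the lower bound, an algorithm knows everything except the transition probabilities, and has unlimited computing power. It may choose actions by any randomized adaptive rule, inside or outside the policy class. It observes complete episodes, up to a fixed budget, and then outputs a parameter.

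**Theorem 2 (Lower bound).** *Let $g$ be continuous on $[0,1]$ and satisfy (A1). If $\beta<1/2$, assume also that $\liminf_{s\downarrow0}s^{1-\beta}g'(s)>0$. There are $c,\delta_g,\epsilon_g>0$, depending only on $g$ and $\beta$, with the following property.*

*For each $\epsilon\le\epsilon_g$ there are a policy class, an initial parameter $\theta_0$, and a finite family of five-state MDPs that differ only in their transition probabilities. They satisfy (A2)–(A3) with $M_e=M_r=2$ and $M_d=M_h=1$. Any algorithm that returns an $(\epsilon,\delta_g)$-solution in every MDP of the family needs a budget of at least*
$$c\,\big(\epsilon\log^6(1/\epsilon)\big)^{-1-1/\beta}$$
*episodes.*

Thus, for any fixed $\delta\le\delta_g$, the worst-case number of episodes needed for an $(\epsilon,\delta)$-solution is $\tilde\Theta(\epsilon^{-3})$ for the continuous distortions in the first three rows of Table 1. For $g(s)=s^\lambda$ it is $\tilde\Theta(\epsilon^{-1-\max\{2,1/\lambda\}})$, so the exponent changes at $\lambda=1/2$.

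The hard instances have dimension $\tilde\Theta(1/\epsilon)$ and exponentially many actions. Theorem 2 therefore does not exclude better rates whose constants depend on these sizes. It also makes no claim about the dependence on $M_s$.

## 5 Convergence proofs

**Proof (Lemma 1).** By (A2), there are finitely many possible episodes. For each of them,
$$\nabla\mathbb P_\theta(\omega)=\mathbb P_\theta(\omega)\nabla l^\theta,\qquad \nabla^2\mathbb P_\theta(\omega)=\mathbb P_\theta(\omega)\big(\nabla^2l^\theta+\nabla l^\theta(\nabla l^\theta)^\top\big).$$
Hence the probability $u(\theta)$ of any fixed set of episodes satisfies
$$\|\nabla u\|\le\kappa u,\qquad\|\nabla^2u\|\le\kappa^2u,\qquad u(\theta')\le e^{\kappa\|\theta'-\theta\|}u(\theta). \tag{5}$$
Apply (5) to the complement as well. It follows that $u$ is identically $0$, identically $1$, or always in $(0,1)$. In the last case, $\|\nabla u\|\le2\kappa u(1-u)$ and $\|\nabla^2u\|\le2\kappa^2u(1-u)$. By (A1),
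$$\|\nabla^2 (g\circ u)\|\le|g''(u)|\,\|\nabla u\|^2+|g'(u)|\,\|\nabla^2u\|\le6M_g\kappa^2 .$$
The integral defining $\rho_g(\theta)$ is a finite sum over intervals that do not depend on $\theta$. We may therefore differentiate term by term, which gives the Hessian bound.

Since $(1-s)^2(1+2s)+s^2(3-2s)=1$, we have $h_+(u_+)+h_-(u_-)=g'(u_+)$ when $0<u_+<1$. Also $\nabla u_-=-\nabla u_+$, so
$$\nabla (g\circ u_+)=h_+(u_+)\nabla u_+-h_-(u_-)\nabla u_- .$$
Both sides vanish if $u_+\in\{0,1\}$. By (5), the projections in $\Phi_\pm(Z_\pm)$ are inactive, and (1) follows. ∎

**Proof (Lemma 2).** Let $h$ be either of $h_\pm$, and let $\Phi$ be the corresponding map. The factor $(1-s)^2(1+2s)$ is at most $3(1-s)^2$ and has derivative $-6s(1-s)$. By (A1), $h$ is continuous on $(0,1]$, and on $(0,1)$ it satisfies
$$|h(s)|\le3M_gs^{\beta-1},\qquad|h'(s)|\le9M_gs^{\beta-2}.$$
Write $\hat Z=(\hat u,\hat v)$ and $\varrho=\|\hat Z-Z\|/u$. Let $\bar u$ be the point of $[0,1]$ nearest to $\hat u$, so that $|\bar u-u|\le\varrho u$.

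Suppose $\varrho\le1/2$. Then $\bar u\ge u/2$, and
$$\|\Pi_{\bar u}\hat v-v\|\le\|\hat v-v\|+\|\Pi_{\bar u}v-v\|\le2\varrho u .$$
Therefore
$$\|\Phi(\hat Z)-\Phi(Z)\|\le2\varrho u\,|h(\bar u)|+u\,|h(\bar u)-h(u)|\le(12+36)M_gu^\beta\varrho .$$
Since $2\beta\le1$, this is at most $48M_g(u\varrho^2)^\beta$.

Suppose $\varrho>1/2$. Then both $u$ and $\bar u$ are at most $u(1+\varrho)\le6u\varrho^2$. Because of the projection,
$$\|\Phi(\hat Z)\|+\|\Phi(Z)\|\le3M_g(\bar u^\beta+u^\beta)\le15M_g(u\varrho^2)^\beta .$$
In both cases the claim follows from $u\varrho^2=\|\hat Z-Z\|^2/u$. ∎

**Proof (Lemma 3).** Fix $x$ and a sign, and drop them from the notation. If $u\equiv0$, then the event $E$ is never observed and $\hat Z_k=Z(\theta_k)=0$. So assume $u>0$.

Let $k_0$ be the first iteration of the epoch containing $k$. Condition on the history before its batch is drawn, and put $u_0=u(\theta_{k_0})$. Every iterate $\theta_i$ of this epoch is within $1/\kappa$ of $\theta_{k_0}$, so (5) gives
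$$u_0/e\le u(\theta_i)\le e\,u_0. \tag{6}$$

In both settings, the sampling policy $\mu$ of iteration $i$ satisfies $\psi_\mu^{\theta_i}\le M_s$. Hence $\mathbb E_\mu[\mathbb 1_E(\psi^{\theta_i}_\mu)^2]\le M_su(\theta_i)$. In particular, the estimate (2) has mean squared error at most $2M_su_0/m$.

Now let $k_0<i\le k$. By (5), the derivative of $\theta\mapsto(\mathbb P_\theta(\omega),\kappa^{-1}\nabla\mathbb P_\theta(\omega))$ has norm at most $\sqrt2\,e\kappa\,\mathbb P_{\theta_i}(\omega)$ on the segment from $\theta_{i-1}$ to $\theta_i$. This segment has length at most $1/(\kappa q)$, so
$$\|Y^\mu(\theta_i;\omega)-Y^\mu(\theta_{i-1};\omega)\|^2\le\frac{2e^2}{q^2}\,\mathbb 1_E\,(\psi_\mu^{\theta_i})^2 .$$
Given the past, the increment in (3) has mean $Z(\theta_i)-Z(\theta_{i-1})$. By (6), its variance is at most $2e^3M_su_0/(qm)$.

The errors of the increments are martingale differences, and there are fewer than $q$ of them. Thus $\mathbb E\|\hat Z_k-Z(\theta_k)\|^2\le2(1+e^3)M_su_0/m$. Using (6) again,
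$$\mathbb E\,\frac{\|\hat Z_k-Z(\theta_k)\|^2}{u(\theta_k)}\le\frac{2e(1+e^3)M_s}{m}\le\frac{121M_s}{m}.$$
This bound also holds unconditionally. Lemma 2 and Jensen's inequality for the concave map $y\mapsto y^{2\beta}$ give
$$\big(\mathbb E\|\Phi(\hat Z_k)-\Phi(Z(\theta_k))\|^2\big)^{1/2}\le528M_g(M_s/m)^\beta .$$
Subtract (1) from (4) and apply Minkowski's inequality. The two signs and the integral contribute the factor $4\kappa M_r$. ∎

**Proof (Theorem 1).** An epoch uses $m+(q-1)m/q\le2m$ episodes. Let $e_k=\|\widehat\nabla_k-\nabla\rho_g(\theta_k)\|$. By Lemma 1,
$$\rho_g(\theta_{k+1})-\rho_g(\theta_k)\ge\alpha\big(\|\widehat\nabla_k\|-e_k-6\Gamma/q\big). \tag{7}$$
Put $\bar e=\frac1N\sum_{k<N}(e_k+6\Gamma/q)$. Lemma 3 gives $\mathbb E\bar e^2\le\zeta^2$. Summing (7) and using $\alpha N=J/\kappa$, we get
$$\frac1N\sum_{k<N}\|\widehat\nabla_k\|\le\frac{\kappa\Delta}{J}+\bar e .$$
Since the output index lies in $I$,
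$$\|\nabla\rho_g(\theta_R)\|\le\frac{2\kappa\Delta}{J}+2\bar e+e_R .$$
By Markov's inequality, $|I|\ge N/2$. Hence $\mathbb Ee_R^2\le\frac2N\sum_{k<N}\mathbb Ee_k^2\le2\zeta^2$, and the first bound follows from Minkowski's inequality.

Summing (7) over $k<R$ gives $\rho_g(\theta_R)\ge\rho_g(\theta_0)-\alpha N\bar e$. Taking expectations gives the second bound. ∎

**Proof (Corollary 1).** The choices of $m$ and $q$ give $\zeta\le\zeta_0$, and the choice of $J$ gives $2\kappa\Delta/J\le\epsilon/2$. So Theorem 1 yields an $(\epsilon,\delta)$-solution. Finally, $J$, $q$ and $1/\zeta_0$ are all $O(1/\epsilon)$, and $m=O(M_s\epsilon^{-1/\beta})$. ∎

## 6 Proof of the lower bound

The MDPs are indexed by a hidden string $\sigma\in\{-1,1\}^n$. We show that a nearly stationary parameter either loses a constant amount of value or reveals almost all of $\sigma$. We then show that $\sigma$ has to be learned one block at a time.

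Let $B$ be a large integer, and put
$$\ell=\lceil(1+1/\beta)\log_2B\rceil,\qquad n=B\ell,\qquad\Lambda=\log n,\qquad\eta=n^{-4}.$$
Below, $c$ and $C$ denote positive constants that depend only on $g$ and $\beta$, and may change from line to line. Note that $\ell\le C\Lambda$.

### 6.1 The policy class

Let $\chi$ be the smooth step function that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, with
$$\chi(x)=\Big(1+\exp\Big(\frac1x-\frac1{1-x}\Big)\Big)^{-1},\qquad 0<x<1.$$
On $(0,1)$ we have $\chi'=(x^{-2}+(1-x)^{-2})\chi(1-\chi)$. Hence, on all of $\mathbb R$,
$$\chi'\ge8\chi(1-\chi). \tag{8}$$
Define
$$a(s)=\chi(s/5),\qquad\xi(s)=3\chi(2-s),\qquad f(s,y)=a(s)\,\chi(y+\xi(s)),\qquad\varphi(s)=(1+s^2)^{1/4}.$$
For $(t,z)\in\mathbb R\times\mathbb R^n$ and $1\le j\le n$, put $s_j=t-4j$ and $y_j=z_j/\varphi(s_j)$. Uniformly in $t$,
$$|\varphi'|\le\frac1{2\varphi},\qquad\sum_{j=1}^n\varphi(s_j)^{-2}\le C\Lambda. \tag{9}$$

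An action has $3n+3$ components. Under the *ideal law* at $(t,z)$ they are independent, with the following distributions.

- There are $n$ *labels* $L_j\in\{-1,0,1\}$, with $\mathbb P(L_j=\pm1)=f(s_j,\pm y_j)$.
- There are $2n+2$ *guard bits*. Their means are $\chi(2t-9)$, $\chi(4n+6-t)$, and $\chi(2\pm y_j)$ for $j\le n$. We write $W$ for the product of these bits.
- There is one further bit $D$, with mean $\bar D=1/(1+e^{t/n})$.

The label law is well defined. For $s\le2$, we have $f(s,y)+f(s,-y)\le2\chi(2/5)<1$. For $s\ge2$, at most one of the two terms is nonzero.

At the start state, the policy draws an action from the ideal law. It then replaces each component, independently with probability $\eta$, by a uniformly random value. At every other state the policy is uniform. The next lemma is proved in Appendix A.

**Lemma 4.** *There is an absolute constant $C_0$ such that this policy class satisfies (A3) with $M_d=M_h=1$ in the parameter $\theta=C_0\Lambda^3(t,z)$. Moreover, every ideal component probability has a gradient in $(t,z)$ of norm at most $C_0$.*

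The initial parameter $\theta_0$ corresponds to $(t,z)=(5,0)$. We call a parameter *aligned* if $\sigma_jz_j>0$ for all $j<n$. Until the proof of Theorem 2, gradients are taken in $(t,z)$.

### 6.2 The MDPs

From the start state, an action $A$ leads to one of three intermediate states, with reward $R=0$, $1$ or $2$ respectively. The next step terminates the episode with zero reward. Let
$$K=\max\{i\in\{0,\dots,n\}:L_j=\sigma_j\text{ for all }j\le i\}$$
be the number of leading correct labels of $A$.

Since $g$ is continuous and non-constant, there is an interval $[u_*,u_*+6v_*]\subset(0,1)$ on which $g'\ge c_g>0$. Two constants $c_1,c_2\in(0,1]$ are fixed below. If $\beta=1/2$, the transition probabilities are given by
$$\mathbb P(R\ge1|A)=u_*+v_*\Big(4W+c_1D+\frac Kn\Big),\qquad\mathbb P(R=2|A)=0 .$$
If $\beta<1/2$, put $\tau=(c_2/B)^{1/\beta}$ and let
$$\mathbb P(R\ge1|A)=u_*+v_*\Big(4W+c_1D+\frac{\lfloor K/\ell\rfloor}{B}\Big),\qquad\mathbb P(R=2|A)=\tau\Big(1+\frac K\ell-\Big\lfloor\frac K\ell\Big\rfloor\Big).$$
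These are valid probabilities for large $B$. In the second case, progress within a block of $\ell$ labels shows only in the rare reward $2$.

Let $U_1=\mathbb P_\theta(R\ge1)$ and $U_2=\mathbb P_\theta(R=2)$, so that $\rho_g=g(U_1)+g(U_2)$. We have $K=\sum_i\mathbb 1\{K\ge i\}$ and $\lfloor K/\ell\rfloor=\sum_{\ell\mid i}\mathbb 1\{K\ge i\}$. The chain rule gives
$$\nabla\rho_g=w_W\nabla\mathbb E_\theta W+w_D\nabla\mathbb E_\theta D+\sum_{i=1}^nw_i\nabla\mathbb P_\theta(K\ge i), \tag{10}$$
where $w_W=4v_*g'(U_1)$ and $w_D=c_1v_*g'(U_1)$. If $\beta=1/2$, then $w_i=v_*g'(U_1)/n$. If $\beta<1/2$, then
$$w_i=\frac{\tau g'(U_2)}{\ell}+\mathbb 1\{\ell\mid i\}\Big(\frac{v_*g'(U_1)}{B}-\tau g'(U_2)\Big).$$
In the latter case $U_2\in[\tau,2\tau]$, so the assumptions on $g$ place $\tau g'(U_2)$ between $c\,c_2/B$ and $C\,c_2/B$. We fix $c_2$ small enough that the term in parentheses is nonnegative.

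Define the absolute constant
$$c_0=\min_{1/2\le s\le5}\ \frac{d}{ds}\big[a(s)+a(s)a(s-4)\big].$$
It is positive because $a'>0$ on $(0,5)$ and $a(5)a'(1)>0$. In both cases we can now choose $c_3>0$, and then $c_1$, so that at every parameter
$$\frac{c_3}{n}\le w_i\le\frac{C\Lambda}{n},\qquad c\le w_D\le c_0c_3,\qquad0\le w_W\le C. \tag{11}$$

### 6.3 Stationary points

Let $\bar W$ be the mean of $W$ under the ideal law, and set $\delta_g=\min\{1,c_gv_*/4\}$.

**Lemma 5.** *For large $B$, the following hold for every $\sigma$ and every parameter.*

*(a) If $\bar W=0$, then $\rho_g(\theta)\le\rho_g(\theta_0)-2\delta_g$.*

*(b) If $\bar W>0$ and the parameter is not aligned, then $\|\nabla\rho_g\|\ge c/(n\Lambda^{3/2})$.*

**Proof.** (a) If $\bar W=0$, then $\mathbb E_\theta W\le\eta$, so $U_1\le u_*+v_*(2+4\eta)$. At $\theta_0$ we have $\bar W=1$, so $U_1\ge u_*+4v_*(1-(2n+2)\eta)$. For large $B$ these values differ by at least $v_*$, and the values of $g(U_1)$ differ by at least $c_gv_*$. The term $g(U_2)$ tends to zero uniformly as $B\to\infty$. This proves (a).

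(b) *Step 1: passing to the ideal law.* The ideal probability of $\{K\ge i\}$ is $G_i=\prod_{j\le i}f(s_j,\sigma_jy_j)$. Freeze the weights in (10) at the given parameter, and define
$$H=\sum_{i=1}^nw_iG_i,\qquad F=w_W\bar W+w_D\bar D+H .$$
The gradient of the probability of an event is a sum over the components and their values. Each term is the gradient of a component probability, multiplied by the conditional probability of the event given that value. The random replacement multiplies the first factor by $1-\eta$ and changes the second by at most $(3n+2)\eta$. By Lemma 4, it changes the whole gradient by at most $Cn^2\eta$.

The weights in (11) sum to at most $C\Lambda$, so $\|\nabla\rho_g-\nabla F\|\le C\Lambda/n^2$. It therefore suffices to prove the claimed bound for $\|\nabla F\|$.

*Step 2: a change of coordinates.* The condition $\bar W>0$ means that $9/2<t<4n+6$ and $|y_j|<2$ for all $j$. In this range,
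$$c/n\le-\bar D'\le1/(4n). \tag{12}$$
We use the coordinates $(t,y)$. Write $\partial_j$ for the derivative in $y_j$, and a dot for the derivative in $t$ at fixed $y$. Then $\dot F=\partial F/\partial t+\sum_jy_j\varphi'(s_j)\,\partial F/\partial z_j$. By (9) and the Cauchy–Schwarz inequality,
$$|\dot F|\le C\sqrt\Lambda\,\|\nabla F\|. \tag{13}$$

We have $\sigma_j\partial_jG_i\ge0$ for all $i$, with equality if $\sigma_jy_j\ge1$. If $\sigma_jy_j<1$, then $\sigma_j\partial_j\bar W\ge0$ as well. So the guard term cannot cancel $\partial_jH$, and
$$|\partial_jH|\le|\partial_jF|=\varphi(s_j)\,|\partial F/\partial z_j|. \tag{14}$$

*Step 3: the two ends.* Suppose $t<5$. Then $s_1\in(1/2,1)$, $G_1=a(s_1)$, $G_i=0$ for $i\ge2$, and $\dot{\bar W}\ge0$. By (11) and (12), $\dot F\ge3c_0c_3/(4n)$.

Suppose $t\ge4n+5$. Then every $s_j\ge5$, so $\dot H=0$. Also $\dot{\bar W}\le0$, and hence $\dot F\le-c/n$. In both cases (13) gives the claim.

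*Step 4: the middle range.* Otherwise there is a unique $k\in\{1,\dots,n\}$ with $s_k\in[1,5)$, and $\dot{\bar W}=0$. Put
$$\chi_j=\chi(\sigma_jy_j+\xi(s_j)),\qquad X=\prod_{j\le k}\chi_j .$$
For $j<k$, we have $a(s_j)=1$ and $\xi(s_j)=0$. For $j=k+1$, we have $\xi(s_j)=3$, so $\chi_j=1$. For $j>k+1$, we have $a(s_j)=0$. With the convention $w_{n+1}=0$, it follows that
$$H=\sum_{i<k}w_i\prod_{j\le i}\chi_j+\big[w_ka(s_k)+w_{k+1}a(s_k)a(s_k-4)\big]X .$$
Let $V$ be the derivative of the bracket with respect to $s_k$. By (11), $0\le V\le C\Lambda/n$. If $k<n$, then also $V\ge c_0c_3/n$.

Differentiating in $t$ gives $\dot F=w_D\bar D'+VX+\xi'(s_k)\sigma_k\partial_kH$. By (13) and (14),
$$|w_D\bar D'+VX|\le C\sqrt\Lambda\,\|\nabla F\|. \tag{15}$$

For $j\le i\le k$, inequality (8) gives $\sigma_j\partial_jG_i\ge8(1-\chi_j)G_i\ge8a(1)(1-\chi_j)X$. Sum this over $i$ with the weights $w_i$. Using (14) and $\varphi(s_j)\le3\sqrt{k-j+1}$, we get
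$$(1-\chi_j)X\le\frac{Cn}{\sqrt{k-j+1}}\,\Big|\frac{\partial F}{\partial z_j}\Big| .$$
Since $1-X\le\sum_{j\le k}(1-\chi_j)$, the Cauchy–Schwarz inequality yields
$$X(1-X)\le Cn\sqrt\Lambda\,\|\nabla F\|. \tag{16}$$

If $X<1/2$, then (16) gives $VX\le C\Lambda^{3/2}\|\nabla F\|$. By (12) and (15),
$$c/n\le|w_D\bar D'|\le C\Lambda^{3/2}\|\nabla F\| .$$

If $X\ge1/2$, then $\sigma_jz_j>0$ for all $j<k$. The parameter is not aligned, so $k<n$. Hence
$$w_D\bar D'+VX\ge-\frac{c_0c_3}{4n}+\frac{c_0c_3}{2n}=\frac{c_0c_3}{4n},$$
and (15) completes the proof. ∎

### 6.4 The cost of learning the hidden string

**Lemma 6.** *For each $p_0\in(0,1)$ there is $c_4>0$ such that the following holds for large $B$. If $\sigma$ is uniform, an algorithm with a budget of $N_e\le c_4B^{1+1/\beta}$ episodes outputs an aligned parameter with probability at most $p_0$.*

**Proof.** An episode reveals information about $\sigma$ only through the reward of its first action, so we consider only first actions.

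Take two actions with the same $W$, $D$ and $\lfloor K/\ell\rfloor$. The Kullback–Leibler (KL) divergence between their reward laws is at most their $\chi^2$-divergence. If $\beta=1/2$, the laws are Bernoulli, with means in $[u_*,u_*+6v_*]$ that differ by at most $v_*/B$. If $\beta<1/2$, the $\chi^2$-divergence is at most $\tau+\tau^2/(u_*-2\tau)$. In both cases,
$$\mathrm{KL}\le CB^{-1/\beta}. \tag{17}$$

Append to the run one more action, whose labels are the signs of the output coordinates $z_j$. If the output is aligned, this action has $K\ge n-1\ge(B-1)\ell$. Put $N_0=\lceil2(N_e+1)/(B-1)\rceil$, so that $N_0\le3c_4B^{1/\beta}$ for large $B$.

Fix $\nu\in\{1,\dots,B-1\}$, and call an action *deep* if $K\ge(\nu-1)\ell$. Let $\mathcal E_\nu$ be the event that one of the first $N_0$ deep actions has $K\ge\nu\ell$. Condition on all entries of $\sigma$ outside the block $(\nu-1)\ell<j\le\nu\ell$. Whether an action is deep does not depend on the entries in this block. We compare the true MDP with two other environments.

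- The *reference* environment answers each action with $K$ replaced by $\min\{K,(\nu-1)\ell\}$. The algorithm's actions are then independent of the block. By a union bound, $\mathcal E_\nu$ has probability at most $N_02^{-\ell}$, averaged over the block.
- The *hybrid* environment answers truthfully if the action is among the first $N_0$ deep actions and has $K<\nu\ell$. Otherwise it answers as the reference does. It agrees with the true MDP until $\mathcal E_\nu$ is decided, so both give $\mathcal E_\nu$ the same probability.

For each value of the block, the chain rule and (17) bound the KL divergence between the hybrid and reference transcripts by $CN_0B^{-1/\beta}$. Pinsker's inequality now gives
$$\mathbb P(\mathcal E_\nu)\le N_02^{-\ell}+\big(CN_0B^{-1/\beta}\big)^{1/2}\le3c_4/B+C\sqrt{c_4}.$$

Suppose that the output is aligned and $\mathcal E_\nu$ fails. The appended action has $K\ge\nu\ell$, so it is preceded by $N_0$ actions with $(\nu-1)\ell\le K<\nu\ell$. These sets of actions are disjoint for different $\nu$. There are at most $N_e+1\le(B-1)N_0/2$ actions in total, so at least half of the events $\mathcal E_\nu$ occur whenever the output is aligned.

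By Markov's inequality, the output is aligned with probability at most $2\max_\nu\mathbb P(\mathcal E_\nu)$. This is at most $p_0$ if $c_4$ is small enough. ∎

**Proof (Theorem 2).** Take $B=\lfloor1/(\epsilon\log^6(1/\epsilon))\rfloor$ and $p_0=\delta_g/10$. Suppose that an algorithm with a budget of at most $c_4B^{1+1/\beta}$ episodes returns an $(\epsilon,\delta_g)$-solution for every $\sigma$. By Lemma 6, there is a $\sigma$ for which the output is aligned with probability at most $\delta_g/10$. Fix this $\sigma$.

In the parameter $\theta$, the bound of Lemma 5(b) becomes
$$\|\nabla_\theta\rho_g\|\ge\frac{c}{n\Lambda^{9/2}}\ge\frac{c}{B\Lambda^{11/2}}\ge c\,\epsilon\sqrt{\log(1/\epsilon)} .$$
The output is $\epsilon$-stationary, so Markov's inequality shows that this case has probability at most $C/\log(1/\epsilon)$. For small $\epsilon$, this is at most $\delta_g/10$.

Hence $\bar W=0$ at the output with probability at least $1-\delta_g/5$. By Lemma 5(a) and $0\le\rho_g\le2$,
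$$\mathbb E\rho_g(\theta_R)-\rho_g(\theta_0)\le-2\delta_g\Big(1-\frac{\delta_g}5\Big)+\frac{2\delta_g}5\le-\frac{6\delta_g}{5}.$$
This contradicts Definition 1. The budget must therefore exceed $c_4B^{1+1/\beta}$, which gives the stated bound. ∎

## 7 Conclusions and future work

Recursive estimation of both tails of the reward distribution finds an $\epsilon$-stationary point of a DRM with $O(\epsilon^{-1-1/\beta})$ episodes, on-policy and off-policy. The rate is $O(\epsilon^{-3})$ for the smooth distortions of [1] and for several standard singular ones. Up to logarithmic factors, no algorithm achieves a better dimension-free rate while approximately preserving the value of the initial policy.

It remains open whether the lower bound holds when the output may be arbitrarily poor, and whether its logarithmic factors can be removed. Distortions with interior kinks also need a separate treatment, since the objective need not be differentiable.

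## Appendix A. Regularity of the hard policy class

**Proof (Lemma 4).** All constants in this proof are absolute. Call a $[0,1]$-valued function $P$ *tame* if its partial derivatives of order $i\in\{1,2\}$ are bounded in absolute value by $C\Lambda^{2i}(P+\eta)$.

We first show that $\chi$ and $1-\chi$ are tame. For $x\in(0,1)$, put $\bar x=\min\{x,1-x\}$. The formula for $\chi$ gives
$$|\chi^{(i)}(x)|\le C\bar x^{-2i}\chi(1-\chi),\qquad\chi(1-\chi)\le e^{2-1/\bar x}.$$
If $1/\bar x\le8\Lambda$, the first inequality suffices. Otherwise $|\chi^{(i)}(x)|\le Ce^{-1/(2\bar x)}\le Ce^{-4\Lambda}=C\eta$.

Tameness is preserved by composition with an inner function whose first two derivatives are bounded. It is also preserved by the product of two tame functions, and by their sum when that sum is at most $1$. So both probabilities of each guard bit are tame, and so are the functions $f(s,\pm y)$ in the variables $(s,y)$. Both probabilities of the logistic bit $D$ are tame by direct differentiation.

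It remains to treat the label $0$. For $s\le2$, its probability is at least $1-2\chi(2/5)>0$ and has bounded derivatives. For $s\ge2$, it equals $(1-a(s))+a(s)(1-\chi(|y|))$. It is therefore tame in both ranges.

After the random replacement, a component probability $P$ becomes $(1-\eta)P+\eta/2$ for a bit, or $(1-\eta)P+\eta/3$ for a label. By tameness, its logarithm has derivatives of order $i$ bounded by $C\Lambda^{2i}$.

Consider the three components attached to the index $j$. Their derivatives in $s_j$ vanish outside $[0,5]$, and their derivatives in $y_j$ vanish outside $[-3,3]$. Write $\varphi_j=\varphi(s_j)\ge1$. For $|y_j|\le3$, we have $\partial y_j/\partial z_j=\varphi_j^{-1}$, while $\partial y_j/\partial t$ and all second derivatives of $y_j$ in $(t,z_j)$ are $O(\varphi_j^{-2})$.

By the chain rule, the log-probability $\lambda_j$ of such a component satisfies
$$\Big|\frac{\partial\lambda_j}{\partial z_j}\Big|\le\frac{C\Lambda^2}{\varphi_j},\qquad\Big|\frac{\partial\lambda_j}{\partial t}\Big|\le\frac{C\Lambda^2}{\varphi_j^2},\qquad\|\nabla^2\lambda_j\|\le\frac{C\Lambda^4}{\varphi_j^2}.$$
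Sum over the components, including the three that depend only on $t$, and use (9). In the coordinates $(t,z)$, this gives $\|\nabla\log\pi\|\le C\Lambda^3$ and $\|\nabla^2\log\pi\|\le C\Lambda^5$. Rescaling by $C_0\Lambda^3$ proves the first claim.

The second claim follows from the same chain rule, since the first derivatives of the ideal component probabilities in $(s_j,y_j)$, or in $t$, are bounded by an absolute constant. ∎
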